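# The Risk Envelope for a Linear Functional Is Sharp Only in One-Sided Infinitely Divisible Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sum of the components of an unknown vector is estimated by a data-driven projection estimate. For independent errors with variance $\sigma^2$, the stochastic term of Golubev's risk envelope is $\sigma\sqrt{k\log k}$. We ask for which error laws the factor $\sigma$ is the true price of adaptation. We find the optimal factor for every law for which an envelope of this order exists. Its inverse square is the least Fisher information of the noise under perturbation by a Lévy process with mean $\pm1$. The factor equals $\sigma$ if and only if the noise is infinitely divisible and all its jumps, if any, have the same sign. For every other law, a different choice among the same projection estimates is strictly better.

## 1. INTRODUCTION

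When an estimate is chosen from a family on the basis of the data, its risk usually exceeds that of the best member of the family. For linear functionals the loss is a logarithmic factor [2, 3]. This paper determines which feature of the noise fixes the constant in that factor.

Suppose that we observe
$$X_i=\theta_i+\xi_i,\qquad i=1,2,\dots,\tag{1}$$
where $\theta\in\ell_1$ and the $\xi_i$ are independent copies of a variable $\xi$ with law $P$, mean zero, and variance $\sigma^2\in(0,\infty)$. We treat $P$ as known; in model (1) it is the almost sure weak limit of the empirical laws of the observations. The functional $S(\theta)=\sum_i\theta_i$ is estimated under absolute loss by one of the projection estimates $\widehat S^k=X_1+\dots+X_k$. For $k\ge1$ put
$$u_k=\sqrt{k\log k},\qquad W_k=\sum_{i\le k}\xi_i,\qquad B_k(\theta)=\sum_{i>k}|\theta_i|.$$

Golubev [1] calls a deterministic function $L(k,\theta)$ a *risk envelope* if
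$$\mathbf E_\theta\sup_k\big\{|\widehat S^k-S(\theta)|-L(k,\theta)\big\}\le0\quad\text{for all }\theta.$$
For Gaussian noise he finds an envelope with leading stochastic term $\sigma u_k$, shows how to minimize it from the data, and remarks that the result cannot be improved.

In Gaussian noise, $\sigma^2$ is both the variance and the inverse of the Fisher information $I(P)$. For other noise there is a case for each. The variance governs the envelope, and for known $k$ it governs every estimate that is equivariant under shifts of $(\theta_1,\dots,\theta_k)$. The usual lower bound, however, compares $\theta=0$ with a vector having $k$ small equal components, and this gives $1/I(P)$.

Neither answer is right in general. For the Laplace density $e^{-|x|}/2$ we have $1/I(P)=1$ and $\sigma^2=2$, while the price of adaptation is
$$\sqrt{\tfrac32\,k\log k}.$$
We find the price for an arbitrary law $P$, with no assumption of smoothness or absolute continuity. It agrees with the envelope for the Gaussian, centered Poisson, and centered gamma laws. Among symmetric laws it does so only for the Gaussian ones.

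In Gaussian noise, exact adaptive constants were found in [4, 5], and general adaptive bounds and oracle inequalities in [6–8]. The results known to us for sums of means in non-Gaussian noise determine rates; see, e.g., [9]. Two works are closest in method. Polyanskiy and Wu [10] use convex duality to find, up to constant factors, the nonadaptive minimax risk for separable functionals. Rieder [11] expresses the power of one-sided tests against contiguous alternatives through a projection onto a given tangent cone. Minimizing a variance at one parameter value goes back to Barankin [12], and directional scores in mixture models were studied by Lindsay [13]. We use these ideas. What is new is the solution of the projection problem by a Lévy process for every $P$, the exact adaptive constant, and the description of the laws for which this constant is $\sigma$.

## 2. ESTIMATION OF A LINEAR FUNCTIONAL IN ARBITRARY NOISE

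The letter $C$ stands for finite constants that do not depend on $\theta$ or $k$.

### 2.1. Risk Envelope

An envelope of order $u_k$ exists exactly when
$$\mathbf E\,\frac{|\xi|^3}{\log(2+|\xi|)}<\infty,\tag{2}$$
and its constant depends only on the variance.

**Lemma 1.** *Let $\tau>0$. If (2) holds and $\tau>\sigma$, then $B_k(\theta)+\tau u_k+C$ is a risk envelope for some $C$. If (2) fails or $\tau<\sigma$, it is not a risk envelope for any $C$.*

**Proof.** By the triangle inequality and the case $\theta=0$, a suitable $C$ exists if and only if $H=\sup_k(|W_k|-\tau u_k)$ is integrable. The first claim therefore follows from Lemma 2 in Section 3.

Let $\tau/\sigma<\beta<1$. Fix $x>0$ so large that the standard normal tail at $x$ exceeds $e^{-x^2/(2\beta)}$. For $m\to\infty$ put $d=\lfloor m^{-1}e^{mx^2/\beta^2}\rfloor$ and $k=md$. By the central limit theorem, for large $m$,
$$\mathbf P\{W_k\ge\beta\sigma u_k\}\ge\mathbf P\{W_d\ge x\sigma\sqrt d\}^m\ge e^{-mx^2/(2\beta)}\sim k^{-\beta/2}.$$
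Since $H\ge0$ and $u_kk^{-\beta/2}\to\infty$, we get $\mathbf EH=\infty$.

Finally, suppose that $\mathbf EH<\infty$. The independent variables $\eta_k=(|\xi_k|-2\tau u_k)_+$ are bounded by $2H$. Choose $x_0>0$ with $\mathbf P\{\sup_k\eta_k>x_0\}\le1/2$. Splitting according to the first exceedance gives
$$\sum_k\mathbf P\{\eta_k>x\}\le2\,\mathbf P\{\sup_k\eta_k>x\},\qquad x\ge x_0.$$
Integration yields $\mathbf E\sum_k(|\xi|-2\tau u_k-x_0)_+<\infty$. For large $|\xi|$, at least $\xi^2/(C\log|\xi|)$ terms of this sum exceed $|\xi|/2$. This implies (2). △

### 2.2. One-Sided Estimates of the Bias

To discard a group of coordinates, we need to know that the sum of its means is not too large in either direction. An upper and a lower estimate of this sum suffice, and neither has to be unbiased. Moreover, their large deviations matter only where the $\theta_i$ are nearly zero. This suggests the following definition.

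Let $\mathcal F$ be the space of functions $\psi\in C^2(\mathbb R)$ with bounded $\psi'$ and $\psi''$. Put $g_\psi(y)=\mathbf E\psi(\xi+y)-\mathbf E\psi(\xi)$ and
$$v_\pm=\inf\big\{\operatorname{Var}\psi(\xi):\ \psi\in\mathcal F,\ g_\psi(y)\ge\pm y\ \text{ for all }y\in\mathbb R\big\},\qquad \tau_*=\sqrt{\max(v_+,v_-)}.\tag{3}$$
Replacing $\xi$ by $-\xi$ interchanges $v_+$ and $v_-$.

These quantities have a dual description. Let $\varphi$ be the characteristic function of $P$. Let $Z=(Z_s)_{s\ge0}$ be an integrable Lévy process, independent of $\xi$, with $\mathbf Ee^{izZ_s}=e^{s\Psi(z)}$. Call $h\in L_2(P)$ the *score in the direction $Z$* if
$$\mathbf E\,h(\xi)e^{iz\xi}=\Psi(z)\varphi(z),\qquad z\in\mathbb R.\tag{4}$$
The right-hand side is the derivative at $s=0$ of the characteristic function of $\xi+Z_s$. Put $I(P,Z)=\mathbf Eh^2(\xi)$, or $I(P,Z)=\infty$ if there is no score. For $Z_s=s$ this is the usual Fisher information $I(P)$.

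**Theorem 1.** *For every centered law $P$ with finite positive variance,*
$$v_\pm=\max_{Z:\ \mathbf EZ_1=\pm1}\frac1{I(P,Z)},\qquad\qquad\frac1{I(P)}\le v_\pm\le\sigma^2.\tag{5}$$
*Furthermore:*

(a) *$\tau_*=\sigma$ if and only if $P$ is infinitely divisible and its Lévy measure vanishes on $(-\infty,0)$ or on $(0,\infty)$.*

(b) *If $P$ is symmetric with bounded support, then $\tau_*^2=1/I(P)$.*

(c) *If $P$ has a positive density whose logarithm is Lipschitz, then $1/I(P)<\tau_*^2<\sigma^2$.*

(d) *If $P$ has density $e^{-|x|}/2$, then $\tau_*^2=3/2$.*

Part (c) covers the logistic and Student laws. The uniform and centered exponential laws both have $I(P)=\infty$, yet $\tau_*=0$ for the first and $\tau_*=\sigma$ for the second.

### 2.3. Method of Choosing the Estimate

Assume (2). For each $n\ge1$ choose $\psi_n^\pm\in\mathcal F$ such that
$$\mathbf E\psi_n^\pm(\xi)=0,\qquad\mathbf E\psi_n^\pm(\xi+y)\ge\pm y\ \text{ for all }y,\qquad\mathbf E\psi_n^\pm(\xi)^2\le(\tau_*+1/n)^2.\tag{6}$$
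Let $A_n$ be a Lipschitz constant for both functions, and put
$$D_m^n=\max_\pm\ \max_{0\le j<l\le m}\Big|\sum_{i=j+1}^l\psi_n^\pm(\xi_i)\Big|.$$
By Lemma 2 there are integers $m_1<m_2<\cdots$, depending only on $P$ and the chosen functions, such that
$$nA_n\le(\log m_n)^{1/4},\qquad n\,\mathbf E\sup_{m\ge m_n}\big(D_m^n-(\tau_*+2/n)u_m\big)_+\le2^{-n}.\tag{7}$$
Write $n(m)=n$ for $m_n\le m<m_{n+1}$. We choose the index by pairwise comparisons, as in Lepski's method [2]:
$$K=\min\Big\{j\ge m_1:\ \max_\pm\sum_{i=j+1}^m\psi^\pm_{n(m)}(X_i)\le\Big(\tau_*+\frac4{n(m)}\Big)u_m\ \text{ for all }m>j\Big\}.\tag{8}$$
The functions $\psi_n^\pm$ enter only through $K$. The estimate $\widehat S^K$ is an ordinary partial sum.

**Theorem 2.** *Let (2) hold. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $\theta\in\ell_1$,*
$$\mathbf E_\theta|\widehat S^K-S(\theta)|\le\min_{k\ge1}\Big\{(1+\varepsilon)B_k(\theta)+(\tau_*+\varepsilon)\sqrt{k\log k}\Big\}+C_\varepsilon.\tag{9}$$

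No estimate, of projection type or otherwise, has a smaller factor. Let
$$\Theta_k=\{\theta:\ |\theta_i|\le k\text{ for }i\le k,\ \ \theta_i=0\text{ for }i>k\}.$$

**Theorem 3.** *For every centered law $P$ with finite positive variance there is a set $\mathcal K\subset\mathbb N$ with $\sum_{k\ge2,\,k\notin\mathcal K}(k\log k)^{-1}<\infty$ and the following property. If estimates $\widetilde S_k$ satisfy $\mathbf E_0|\widetilde S_k|\le k^{o(1)}$, then*
$$\liminf_{k\to\infty,\ k\in\mathcal K}\ \sup_{\theta\in\Theta_k}\frac{\mathbf E_\theta|\widetilde S_k-S(\theta)|}{\sqrt{k\log k}}\ge\tau_*.\tag{10}$$

The set $\mathcal K$ has logarithmic density one. The proof gives $\mathcal K=\mathbb N$ whenever the least favorable score satisfies $\mathbf Eh^2\log(2+|h|)<\infty$. This is so for Laplace noise and, under (2), for the laws in Theorem 1(a).

Let us compare these results with [1]. The rule there minimizes a penalty of at least $\sigma u_k$ minus the accumulated absolute values of geometric block sums. By the law of the iterated logarithm, the noise contributes only $o(u_k)$ to this criterion. Hence a single component of size $a\sigma u_k$, $a<1$, placed at the first index $k$ of a block, is discarded with probability tending to one. The factor of that rule is thus at least $\sigma$ for every $P$. Rule (8) improves on it for all laws satisfying (2) except those in Theorem 1(a), and for those no improvement is possible.

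The bias term in [1] allows cancellations inside blocks, whereas $B_k(\theta)$ does not. The two terms have the same supremum over any class invariant under changes of signs. An example is the family of ellipsoids considered in [1],
$$\Theta_{\mu,q}(R)=\Big\{\theta:\ \sum_i\theta_i^2e^{\mu i^q}\le R\Big\}.$$
Put $N_R=(\mu^{-1}\log R)^{1/q}$. Under (2), for all $\mu,q>0$,
$$\limsup_{R\to\infty}\ \sup_{\theta\in\Theta_{\mu,q}(R)}\frac{\mathbf E_\theta|\widehat S^K-S(\theta)|}{\sqrt{N_R\log N_R}}=\tau_*,$$
and no estimate with finite risk at $\theta=0$ gives a smaller value. For the upper bound take $k=\lceil(1+\varepsilon)N_R\rceil$ in (9) and note that $B_k^2(\theta)\le R\sum_{i>k}e^{-\mu i^q}\to0$. For the lower bound take $R=k^3e^{\mu k^q}$ with $k\in\mathcal K$. Then $\Theta_k\subset\Theta_{\mu,q}(R)$ and $N_R\sim k$, so (10) applies.

## 3. AUXILIARY RESULTS

We begin with a moderate deviation bound of the type studied by Lai [14].

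**Lemma 2.** *Let $\zeta_i$ be independent copies of a centered variable $\zeta$ that satisfies (2), and let $\mathbf E\zeta^2\le\beta^2$ with $0<\beta<\tau$. Put $D_m=\max_{0\le j<l\le m}|\zeta_{j+1}+\dots+\zeta_l|$. Then*
$$\mathbf E\sup_{m\ge m_0}(D_m-\tau u_m)_+$$
*is finite for every $m_0\ge1$ and tends to zero as $m_0\to\infty$.*

**Proof.** Fix $\delta>0$ with $\beta+3\delta<\tau$. Let $n_r=\lceil q^r\rceil$, where $q>1$ is so close to one that $\tau u_{n_{r-1}}\ge(\beta+3\delta)u_{n_r}$ for large $r$. Since $D_m$ and $u_m$ are nondecreasing, it suffices to show that $\mathbf E(D_n-(\beta+3\delta)u_n)_+$ is summable over $n=n_r$.

For a given $n$ put
$$\zeta_i''=\zeta_i\mathbf 1\{|\zeta_i|>n^{0.45}\},\qquad\zeta_i'=\zeta_i-\zeta_i''+\mathbf E\zeta_i''.$$
Since $\mathbf E|\zeta|^{2.9}<\infty$, we have $n\mathbf E|\zeta_1''|\le Cn^{0.145}$ and $n\mathbf P\{\zeta_1''\ne0\}\le Cn^{-0.305}$. Define $D_n'$ from the $\zeta'_i$ in the same way as $D_n$. For large $n$,
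$$D_n\le D_n'+\delta u_n+\sum_{i\le n}|\zeta_i''|.\tag{11}$$

Considering separately the case of at least two nonzero terms, we get
$$\Big(\sum_{i\le n}|\zeta_i''|-\delta u_n\Big)_+\le\sum_{i\le n}|\zeta_i|\mathbf 1\{|\zeta_i|>\delta u_n\}+\sum_{i\ne j}|\zeta_i''|\mathbf 1\{\zeta_j''\ne0\}.$$
The expectation of the right-hand side is at most $n\mathbf E|\zeta|\mathbf 1\{|\zeta|>\delta u_n\}+Cn^{-0.16}$. This is summable over $n=n_r$ by (2), because
$$\sum_rn_r\mathbf 1\{\delta u_{n_r}<x\}\le C+Cx^2/\log(2+x).$$

It remains to treat $D_n'$. The $\zeta_i'$ are centered, bounded by $2n^{0.45}$, and have variance at most $\beta^2$. Let $M_l$ be their partial sums, $M_0=0$, and put $\lambda=\beta^{-1}\sqrt{(\log n)/n}$. Then
$$\mathbf Ee^{\pm\lambda M_n}\le\exp\big\{\tfrac12n\lambda^2\beta^2e^{2\lambda n^{0.45}}\big\}=n^{1/2+o(1)}.$$
The sequence $V_l=M_l-\min_{j\le l}M_j$ is a submartingale, and $V_n$ has the same law as $\max_{j\le n}M_j$. Doob's $L_2$ inequality, applied to $e^{\lambda V_l/2}$ and then to $e^{\lambda M_l/2}$, gives $\mathbf E\max_{l\le n}e^{\lambda V_l}\le16\,\mathbf Ee^{\lambda M_n}$. The same argument applies to $-M$, so $\mathbf Ee^{\lambda D_n'}\le n^{1/2+o(1)}$. Using $x_+\le e^{\lambda x}/\lambda$, we obtain
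$$\mathbf E\big(D_n'-(\beta+\delta)u_n\big)_+\le\lambda^{-1}n^{-1-\delta/\beta}\,n^{1/2+o(1)}=n^{-\delta/\beta+o(1)}.$$
This is also summable over $n=n_r$, and (11) completes the proof. △

The next lemma produces the least favorable Lévy process. The argument is in the spirit of Courrège's representation of operators that obey the positive maximum principle [15]. Put $\omega(y)=\sqrt{1+y^2}-1$ and, for $\psi\in\mathcal F$,
$$r_\psi(y)=\frac{g_\psi(y)-y\,\mathbf E\psi'(\xi)}{\omega(y)}\quad(y\ne0),\qquad r_\psi(0)=\mathbf E\psi''(\xi).$$
The function $r_\psi$ belongs to the space $C_b$ of bounded continuous functions on $\mathbb R$. It is nonnegative when $\psi$ is convex.

**Lemma 3.** *Let $h$ be the element of least norm in the $L_2(P)$-closure of the set $\{\psi\in\mathcal F:\ g_\psi(y)\ge y\text{ for all }y\}$. Then $\mathbf Eh(\xi)=0$, $\mathbf Eh^2(\xi)=v_+$, and there is a finite positive measure $\rho$ on $\mathbb R$ such that*
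$$\mathbf Eh(\xi)\psi(\xi)=v_+\mathbf E\psi'(\xi)+\int r_\psi\,d\rho,\qquad\psi\in\mathcal F.\tag{12}$$
*Consequently, $h$ is the score in the direction of an integrable Lévy process $Z$ with $\mathbf EZ_1=v_+$.*

**Proof.** The set in the statement is $x+\mathcal C$, where $x$ is the identity function and $\mathcal C=\{\chi\in\mathcal F:g_\chi\ge0\}$ is a convex cone containing all constants. Hence $\mathbf Eh=0$ and $\mathbf Eh^2=v_+$. For $s\ge0$ and $\chi\in\mathcal C$, the closure contains both $h+s\chi$ and $x+s(h-x)$. Minimality therefore gives
$$\mathbf Eh(\xi)\chi(\xi)\ge0\quad(\chi\in\mathcal C),\qquad\mathbf Eh(\xi)\xi=v_+.$$

If $r_\psi\ge0$, then $\psi-x\,\mathbf E\psi'(\xi)\in\mathcal C$. It follows that
$$\ell(r_\psi)=\mathbf Eh(\xi)\psi(\xi)-v_+\mathbf E\psi'(\xi)$$
is a well-defined positive linear functional on the subspace $\{r_\psi:\psi\in\mathcal F\}$ of $C_b$.

This subspace contains $r_\omega$. Since $\omega''>0$, the function $r_\omega$ is positive everywhere, and its limits at $\pm\infty$ are $1\mp\mathbf E\omega'(\xi)>0$. Thus every element of $C_b$ is dominated by an element of the subspace. By the M. Riesz extension theorem, a positive functional on such a subspace extends to a positive functional on all of $C_b$. Denote the extension again by $\ell$.

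To see that $\ell$ has no mass at infinity, take
$$\omega_n(x)=\tfrac12[\omega(x-n)+\omega(x+n)]-\omega(n).$$
These functions are convex and 1-Lipschitz, $\omega_n(0)=0$, and $\omega_n'\to0$ pointwise. By dominated convergence, $\omega_n\to0$ in $L_2(P)$ and $\mathbf E\omega_n'(\xi)\to0$. Hence $\ell(r_{\omega_n})\to0$. On the other hand, $r_{\omega_n}\ge0$ and its limits at $\pm\infty$ are $1\mp\mathbf E\omega_n'(\xi)$. For large $n$ there is therefore a continuous compactly supported $\chi_n$ with $0\le\chi_n\le1$ and $1-\chi_n\le2r_{\omega_n}$. Then $\ell(1-\chi_n)\to0$. So the finite measure $\rho$ that represents $\ell$ on compactly supported functions represents it on all of $C_b$. This proves (12).

Applying (12) to $\cos zx$ and $\sin zx$ gives (4) with
$$\Psi(z)=iv_+z+\int\frac{e^{izy}-1-izy}{\omega(y)}\,\rho(dy),\tag{13}$$
where the integrand equals $-z^2$ at $y=0$. Since $\omega(y)\asymp\min(y^2,|y|)$, this is the Lévy–Khinchin exponent of an integrable process with mean $v_+$. △

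If the process is sampled at an exponential time, the infinitesimal relation (4) becomes an exact formula for a likelihood ratio. This is why no regularity of $P$ is needed.

**Lemma 4.** *Let $h$ be the score in the direction $Z$. Let $T$ be an exponential variable with mean $t$, independent of $(Z,\xi)$, and let $Q$ be the law of $Y=Z_T+\xi$. Then $P\ll Q$ and*
$$\frac{dP}{dQ}(Y)=1-t\,\bar h(Y),\qquad\bar h(Y)=\mathbf E[h(\xi)\mid Y].\tag{14}$$

**Proof.** We have $\mathbf Ee^{izZ_T}=1/(1-t\Psi(z))$. By (4) and independence,
$$\mathbf E\,(1-th(\xi))e^{izY}=\frac{(1-t\Psi(z))\varphi(z)}{1-t\Psi(z)}=\varphi(z).$$
The finite signed measure $(1-t\bar h)Q$ thus has the same Fourier transform as $P$. △

**Lemma 5.** *Let $h\in L_2(P)$, $x_k=\sqrt{k/\log k}$, and $\Delta_k(c)=u_k\mathbf E(|h(\xi)|-cx_k)_+$. There is a set $\mathcal K$ with $\sum_{k\ge2,\,k\notin\mathcal K}(k\log k)^{-1}<\infty$ along which $\Delta_k(c)\to0$ for every $c>0$. If $\mathbf Eh^2\log(2+|h|)<\infty$, one can take $\mathcal K=\mathbb N$.*

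**Proof.** For $k$ at least some $k_0$ we have $x_k-x_{k-1}\ge1/(4u_k)$. Hence
$$\sum_{k\ge k_0}\frac{\Delta_k(c)}{k\log k}\le4\,\mathbf E\int_0^\infty(|h(\xi)|-cx)_+\,dx=\frac{2\,\mathbf Eh^2}{c}.$$
Therefore $(k\log k)^{-1}$ is summable over each set $\{k\ge2:\Delta_k(1/n)>1/n\}$. Delete finitely many points from the $n$th set so that its sum is at most $2^{-n}$, and let $\mathcal K$ be the complement of the union of the remaining sets. Under the stronger moment condition, $\Delta_k(c)=o\big(u_k/(x_k\log x_k)\big)=o(1)$. △

## 4. PROOFS OF THE THEOREMS

### 4.1. Proof of Theorem 1

By reflection it suffices to study $v_+$. The choice $\psi(x)=x$ gives $v_+\le\sigma^2$.

Let $Z$ have mean one and score $h$, and let $\psi\in\mathcal F$ satisfy $g_\psi(y)\ge y$. By Lemma 4,
$$t\,\mathbf Eh(\xi)\psi(\xi+Z_T)=\mathbf Eg_\psi(Z_T)\ge\mathbf EZ_T=t.$$
For an integrable Lévy process, $\mathbf E|Z_s|\le C(1+s)$ and $\mathbf E|Z_s|\to0$ as $s\to0$. So $\mathbf E|Z_T|\to0$ as $t\to0$. Since $\psi$ is Lipschitz, we obtain
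$$\mathbf Eh(\xi)\psi(\xi)\ge1.\tag{15}$$
Also $\mathbf Eh=0$, by (4) at $z=0$. The Cauchy–Schwarz inequality now gives $v_+\ge1/I(P,Z)$, and in particular $v_+\ge1/I(P)$. If $v_+=0$, this proves (5). Otherwise take $Z$ and $h$ from Lemma 3. The process $(Z_{s/v_+})$ has mean one and score $h/v_+$, so it attains the maximum in (5).

**(a)** We show that $v_+=\sigma^2$ if and only if
$$\varphi(z)=\exp\Big\{-\frac{bz^2}2+\int_{(0,\infty)}(e^{izy}-1-izy)\,\Pi(dy)\Big\}\tag{16}$$
for some $b\ge0$ and some positive measure $\Pi$ with $b+\int y^2\,\Pi(dy)=\sigma^2$. This is the general centered infinitely divisible law with variance $\sigma^2$ and no negative jumps. Formula (16) is equivalent to the linear differential equation
$$-i\varphi'(z)=\Psi(z)\varphi(z),\qquad\Psi(z)=ibz+\int_{(0,\infty)}(e^{izy}-1)\,y\,\Pi(dy).\tag{17}$$

Suppose that (16) holds. Then (17), which is the known Stein identity for infinitely divisible laws [16], says that $h(x)=x$ is the score in the direction of a subordinator with mean $\sigma^2$. Rescaling time and using (5), we get $v_+=\sigma^2$.

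Conversely, let $v_+=\sigma^2$. The element of least norm in Lemma 3 is unique, so $h(x)=x$, and (12) becomes
$$\mathbf E\xi\psi(\xi)=\sigma^2\mathbf E\psi'(\xi)+\int r_\psi\,d\rho.\tag{18}$$
Fix $\lambda>0$ and take $\phi_n(x)=n\log(1+e^{-\lambda x}/n)\in\mathcal F$. This function is convex and decreasing, and $-\phi_n'\le\lambda\phi_n$. As $n\to\infty$, the functions $\phi_n$, $-\phi_n'/\lambda$, and $\phi_n''/\lambda^2$ all increase to $e^{-\lambda x}$.

Since $r_{\phi_n}\ge0$, equation (18) gives $\mathbf E(\xi+\lambda\sigma^2)\phi_n(\xi)\ge0$. Thus
$$\mathbf E(\xi+\lambda\sigma^2)_-\,\phi_n(\xi)\le\mathbf E(\xi+\lambda\sigma^2)_+\,e^{-\lambda\xi}<\infty,$$
and monotone convergence shows that
$$M(\lambda)=\mathbf Ee^{-\lambda\xi}<\infty\quad\text{for all }\lambda>0.\tag{19}$$

Next, $\mathbf E\xi\phi_n(\xi)\le0$, because $\phi_n$ decreases and $\mathbf E\xi=0$. So (18) also gives $\int r_{\phi_n}d\rho\le\lambda\sigma^2M(\lambda)$. Applying Fatou's lemma and dividing by $\lambda M(\lambda)$, we find
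$$\int\frac{e^{-\lambda y}-1+\lambda y}{\lambda\,\omega(y)}\,\rho(dy)\le\sigma^2,$$
where the integrand equals $\lambda$ at $y=0$. As $\lambda\to\infty$, the integrand tends to $+\infty$ for $y\le0$ and to $y/\omega(y)$ for $y>0$. By Fatou's lemma again, $\rho$ is concentrated on $(0,\infty)$, and the measure $\Pi(dy)=\rho(dy)/(y\,\omega(y))$ satisfies
$$b:=\sigma^2-\int y^2\,\Pi(dy)\ge0.$$
With these $b$ and $\Pi$, relations (4) and (13) are exactly (17).

**(b)** Let $[-a,a]$ be the convex hull of the support of $P$. Apply (12) to a convex $\psi\in\mathcal F$ that vanishes on $[-a,a]$ and is positive elsewhere. We get $\int r_\psi\,d\rho=0$, while $r_\psi(y)>0$ for $y\ne0$. So $\rho=c\delta_0$ for some $c\ge0$, and
$$\mathbf Eh(\xi)e^{iz\xi}=(iv_+z-cz^2)\varphi(z).$$
Since $P$ is symmetric, the odd part $h_1$ of $h$ satisfies $\mathbf Eh_1(\xi)e^{iz\xi}=iv_+z\varphi(z)$ and $\mathbf Eh_1^2\le v_+$. If $v_+>0$, it follows that $I(P)\le1/v_+$. In either case $v_+\le1/I(P)$, and (5) gives equality.

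**(c)** Let $f$ be the density and $A$ a Lipschitz constant of $\log f$. Then (19) fails for $\lambda>A$, so $v_+<\sigma^2$.

Since $f(x-y)\le e^{A|y|}f(x)$, the functional $\psi\mapsto g_\psi(y)$ is continuous in $L_2(P)$. Hence the function $h$ of Lemma 3 satisfies $\mathbf Eh(\xi+y)\ge y$ for all $y$, and so it is not essentially bounded. The score $h_0=-f'/f$ is bounded, and (15) gives $\mathbf Eh_0h\ge1$ by passage to the limit. As $h$ is not proportional to $h_0$, the Cauchy–Schwarz inequality is strict. Thus $v_+I(P)>1$.

**(d)** Put $h(x)=x$ for $x>0$ and $h(x)=-1$ for $x<0$, so that $\mathbf Eh^2=3/2$. Here $\varphi(z)=1/(1+z^2)$, and
$$\mathbf Eh(\xi)e^{iz\xi}=\frac1{2(1-iz)^2}-\frac1{2(1+iz)}=\Big[\frac{iz}2+\frac1{1-iz}-1\Big]\varphi(z).$$
The bracket is the exponent of a process with drift $1/2$ and standard exponential jumps occurring at unit rate. Its mean is $3/2$, so (5) gives $v_+\ge(3/2)^2/(3/2)=3/2$.

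For the reverse inequality, let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. For $0<\delta\le1$ put
$$g(y)=y+(e^y-1-y)\chi(y/\delta),\qquad\psi=g-g''\in\mathcal F.$$
Integration by parts gives $\mathbf E\psi(\xi+y)=g(y)\ge y$, and $g(0)=0$. Outside $[-\delta,0]$ the function $\psi$ equals $h$, and on this interval it is bounded uniformly in $\delta$. Letting $\delta\to0$ gives $v_+\le3/2$. △

### 4.2. Proof of Theorem 2

Since $B_k(\theta)$ is nonincreasing in $k$, it suffices to consider $k\ge m_1$. Fix such a $k$ and write $B=B_k(\theta)$. We have
$$|\widehat S^K-S(\theta)|\le B+|W_K|+\Big|\sum_{i=K+1}^k\theta_i\Big|\mathbf 1\{K<k\}.\tag{20}$$

We first bound $K$ from above. Put
$$G=\sum_{n\ge1}n\sup_{m\ge m_n}\big(D_m^n-(\tau_*+2/n)u_m\big)_+.$$
By (7), $\mathbf EG\le1$. Let $N$ be the largest integer with $u_N\le G$. Let $l$ be the least integer such that $l\ge k$ and $\sqrt l\,(\log l)^{1/4}\ge B$.

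Take $j=\max(l,N)$, $m>j$, and $n=n(m)$. Then $G\le u_m$, and (7) gives $nA_nB\le u_m$. Hence
$$\sum_{i=j+1}^m\psi_n^\pm(X_i)\le A_nB+D_m^n\le A_nB+\Big(\tau_*+\frac2n\Big)u_m+\frac Gn\le\Big(\tau_*+\frac4n\Big)u_m.$$
So $K\le\max(l,N)$; in particular, $K$ is almost surely finite. It follows that
$$|W_K|\le\max_{j\le l}|W_j|+2\sigma G+\sup_m(|W_m|-2\sigma u_m)_+.$$
Doob's inequality, Lemma 2, and the definition of $l$ now yield
$$\mathbf E_\theta|W_K|\le2\sigma\sqrt l+C\le2\sigma\sqrt k+\varepsilon B+C_\varepsilon.\tag{21}$$

For the last term of (20), let $n=n(k)$ and
$$M_j^\pm=\sum_{i\le j}\big[\psi_n^\pm(X_i)-\mathbf E_\theta\psi_n^\pm(X_i)\big].$$
The summands are independent and centered, and their variances are at most $A_n^2\sigma^2$ for every $\theta$. On the event $\{K<k\}$, relation (6) and the comparison with $m=k$ in (8) give
$$\pm\sum_{i=K+1}^k\theta_i\le\sum_{i=K+1}^k\psi_n^\pm(X_i)-(M_k^\pm-M_K^\pm)\le\Big(\tau_*+\frac4n\Big)u_k+2\max_{j\le k}|M_j^\pm|.$$
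By Doob's inequality and (7), the expectation of the last term of (20) is therefore at most
$$\Big(\tau_*+\frac4{n(k)}\Big)u_k+8\sigma\sqrt k\,(\log k)^{1/4}=(\tau_*+o(1))u_k,\tag{22}$$
where $o(1)$ does not depend on $\theta$. Substituting (21) and (22) into (20) proves (9). △

### 4.3. Proof of Theorem 3

We may assume that $\tau_*>0$ and, after a reflection, that $\tau_*^2=v_+=:v$. Take $h$ and $Z$ from Lemma 3, so that $\mathbf EZ_1=\mathbf Eh^2=v$, and take $\mathcal K$ from Lemma 5. All limits below are along $\mathcal K$.

Fix $a\in(0,1)$ and put
$$t=a\sqrt{\frac{\log k}{vk}}.$$
Let $0=\Gamma_0<\Gamma_1<\cdots$ be independent of $Z$ and of the noise, with independent exponential increments of mean $t$. Define a prior by
$$\theta_i=Z_{\Gamma_i}-Z_{\Gamma_{i-1}}\quad(i\le k),\qquad\theta_i=0\quad(i>k),$$
and denote by $\mathbf Q$ the joint law of $(\theta,X)$.

We have $kt\to\infty$, $\Gamma_k/(kt)\to1$ in probability, and $Z_s/s\to v$ almost surely as $s\to\infty$. Hence, in $\mathbf Q$-probability,
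$$\frac{S(\theta)}{u_k}=\frac{Z_{\Gamma_k}}{u_k}\to a\sqrt v,\qquad\frac{\max_i|\theta_i|}k\le\frac2k\sup_{s\le\Gamma_k}|Z_s|\to0.\tag{23}$$
In particular, $\mathbf Q\{\theta\in\Theta_k\}\to1$.

Under $\mathbf Q$ the observations are independent. The first $k$ have the law $Q$ of Lemma 4, and the others have the law $P$. The density of $\mathbf P_0$ with respect to the law of $X$ under $\mathbf Q$ is thus
$$\Lambda=\prod_{i\le k}(1-y_i),\qquad y_i=t\,\bar h(X_i).$$
Under $\mathbf Q$ the $y_i$ are independent and centered, with $\sum_i\mathbf Ey_i^2\le kt^2v=a^2\log k$.

Choose $\eta\in(0,1/2)$ and $b$ such that $a^2/(1-2\eta)<b<1$. The Markov and Jensen inequalities and Lemma 5 give
$$\mathbf Q\Big\{\max_{i\le k}|y_i|>2\eta\Big\}\le\frac{kt}\eta\,\mathbf E\Big(|h(\xi)|-\frac\eta t\Big)_+=\frac a{\eta\sqrt v}\,\Delta_k\Big(\frac{\eta\sqrt v}a\Big)\to0.$$
Outside this event,
$$-\log\Lambda\le\sum_{i\le k}y_i+\frac1{2(1-2\eta)}\sum_{i\le k}\min(y_i^2,1).$$
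The first sum has mean zero, the second has mean at most $a^2\log k$, and each has variance at most $a^2\log k$. By Chebyshev's inequality, $\mathbf Q\{\Lambda<k^{-b/2}\}\to0$. Therefore
$$\mathbf Q\{|\widetilde S_k|>\sqrt k\}\le o(1)+k^{b/2}\,\mathbf P_0\{|\widetilde S_k|>\sqrt k\}\le o(1)+k^{(b-1)/2}\,\mathbf E_0|\widetilde S_k|\to0.$$

Combining this with (23), we conclude that
$$\sup_{\theta\in\Theta_k}\mathbf E_\theta|\widetilde S_k-S(\theta)|\ge\mathbf E_{\mathbf Q}\,|\widetilde S_k-S(\theta)|\,\mathbf 1\{\theta\in\Theta_k\}\ge(a\sqrt v-o(1))\,u_k.$$
Letting $a\uparrow1$ gives (10). △
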